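# Counting Actual Causes: Growth Rates for Boolean and Non-Boolean Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent algorithms aim to return every Halpern–Pearl actual cause of an outcome. Their cost depends on how many causes there are, but the largest possible number does not seem to have been studied. We show that, for $n$ variables with at most $k$ parents each, this number is $2^{(1-\delta)n+o(n)}$, and we determine how the saving $\delta$ depends on $k$. In Boolean models, $\delta=\Theta(1/k^2)$. If only causes with an empty witness are counted, $\delta\sim1/k$. Allowing a third value makes the saving collapse to $2^{-\Theta(k)}$, and for arbitrary finite domains $\delta\sim\log_2 e/(k2^k)$. We also characterize, by one exchange rule, the families of causes that a given causal graph can support. Finally, for Boolean models, we compute a sound and complete list of candidate causes in time $2^{n-\Omega(n/k^2)}$, which is optimal up to the constant in the saving.

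## 1 Introduction

Actual causes are the facts that brought about one particular outcome. They are used to explain decisions and to assign responsibility (Chockler and Halpern, 2004). An outcome usually has several of them, and attention has recently moved from finding one cause to finding them all (Reyd et al., 2026; Strobel et al., 2026; Woydt et al., 2026).

The size of the answer then becomes a basic quantity. It appears as a factor in the complexity bounds of Reyd et al. (2026), who can bound it in general only by $2^n$. Their ISI algorithm exploits the causal graph by searching among the parents of a few variables at a time, and it handles non-Boolean variables. This raises a question: *how many causes can an outcome have when every variable has few parents, and does it matter whether the variables are Boolean?* Table 1 gives the answer.

| Domains | Causes counted | Saving $\delta$ as $k\to\infty$ |
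|---|---|---|
| Boolean | those with an empty witness | $(1+o(1))/k$ |
| Boolean | all | $\Theta(1/k^2)$ |
| At most $d$ values, $d\ge3$ | all | $2^{-\Theta(k)}$ |
| Arbitrary finite | all | $(1+o(1))\log_2e/(k2^k)$ |

*Table 1: With $n$ variables and in-degree $k$, the maximum number of causes is $2^{(1-\delta)n+o(n)}$.*

We make three contributions. (1) We characterize the families of causes compatible with a causal graph. This determines the maximum number of causes on every graph to within a factor $n$. (2) We prove the four growth rates of Table 1. (3) We give a listing algorithm for Boolean models whose saving has the optimal order.

The main technical novelty is the Boolean construction with saving $O(1/k^2)$. It shows that witnesses, which were introduced to handle preemption, change the extremal growth rate itself. Our upper bounds on the number of causes adapt standard counting techniques, credited in Section 3.

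## 2 Background

We recall the formalism and state the counting problem, using a classical example.

**Example 1 (Rock throwing).** Suzy and Billy each throw a rock ($ST$, $BT$). Suzy's rock hits a bottle ($SH$), which prevents Billy's from hitting it ($BH$). Either hit would break the bottle.

### 2.1 Structural Causal Models

We consider deterministic, acyclic structural causal models (SCMs) with finite domains. The context is fixed and absorbed into the mechanisms $F_X$. The target $T$ is a Boolean sink, and $\mathcal V$ is the set of the $n$ other endogenous variables. We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children. A mechanism may ignore some of its parents. A model has *in-degree $k$* if every variable, including $T$, has at most $k$ parents.

We rename values so that **the actual value of every variable, including $T$, is $0$**. Thus $F_X(0,\dots,0)=0$, and an intervention *cancels* the target when it yields $T=1$.

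### 2.2 Actual Causes

**Definition 1 (HP-cause; Halpern, 2015).** A set $C\subseteq\mathcal V$ satisfies *AC2* if the target is canceled by some intervention that gives every variable of $C$ a non-zero value and holds some *witness* $W\subseteq\mathcal V\setminus C$ at $0$. A *cause* is an inclusion-minimal set satisfying AC2. A cause is *witness-free* if $W=\emptyset$ can be used for it.

A *world* $v$ is any assignment of values to $\mathcal V$. It is *canceling* if $F_T(v)=1$. We split its non-zero variables into the *carried set* and the *cost*:
$$L(v)=\{X: v_X\ne0,\ v_X=F_X(v)\},\qquad \mathrm{cost}(v)=\{X:v_X\neq0,\ v_X\ne F_X(v)\}.$$
The causes are the minimal costs of canceling worlds (Lemma 5).

> **Illustration.** In Example 1, take the world in which only $ST$ and $SH$ leave their actual values. It is canceling, with cost $\{ST\}$ and carried set $\{SH\}$. The variable $BH$ keeps its actual value against its mechanism, so it acts as a witness.

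### 2.3 The Counting Problem

Causes form an antichain, so there are at most $\binom n{\lfloor n/2\rfloor}$ of them by Sperner's theorem. A majority vote attains this bound, but its target has $n$ parents.

For $k\ge2$, let $N_d(n,k)$ be the maximum number of causes in a model of in-degree $k$ whose domains have at most $d$ values, where $2\le d\le\infty$. Let $N_\circ(n,k)$ be the maximum number of witness-free causes in a Boolean model of in-degree $k$. For each subscript $*$, the *saving* is
$$\delta_*(k)=1-\lim_{n\to\infty}\tfrac1n\log_2N_*(n,k).$$
The limit exists by Lemma 7.

## 3 Related Work

Three lines of work are relevant: identification algorithms, graphical restrictions on interventions, and extremal counting.

### 3.1 Exact Identification

Ibrahim et al. (2019) and Ibrahim and Pretschner (2020) check and optimize single causes with solvers. Their encodings let a variable either follow its equation or keep its actual value, and our use of worlds takes the same viewpoint. ISI (Reyd et al., 2026) and TrAC (Woydt et al., 2026) find all causes by moving backward through the graph. Strobel et al. (2026) use branch-and-bound on Boolean models, with a worst-case bound of $O(3^n)$ regions.

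### 3.2 Graphical Restrictions

Call a non-empty set a *boundary* if each of its members has a directed path to $T$ avoiding the other members. These are the non-empty minimal intervention sets of Lee and Bareinboim (2018). Woydt et al. (2026, proof of Theorem 6) show that every cause is a boundary. The necessity of our exchange rule is a one-step relative of the region lemma of Reyd et al. Our contribution here is the converse.

### 3.3 Extremal Counting

The question is of the type studied by Moon and Moser (1965) for cliques and by Cochefert et al. (2015) for minimal transversals. In our setting, every variable that helps to compute the outcome is also counted and can itself be overwritten.

We borrow several techniques. The witness-free upper bound is a coding argument in the manner of Paturi et al. (1999). Entropy bounds for bounded-degree graphs and trimmed subset sums appear in Björklund et al. (2010). Batch evaluation of low-degree polynomials follows Williams (2014). The recycling of ambiguity in our Boolean construction is inspired by bits-back coding (Frey and Hinton, 1996).

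## 4 Our Results

This section states the results and explains the constructions. Full proofs are in Appendix A.

### 4.1 The Causes That a Graph Allows

**Theorem 1 (Exchange rule).** Let $G$ be an acyclic graph on $\mathcal V\cup\{T\}$ in which $T$ is a sink. An antichain $\mathcal A$ of non-empty subsets of $\mathcal V$ is the family of causes of some SCM on $G$ if and only if
$$(C\setminus\{X\})\cup\mathrm{Ch}(X)\ \text{ contains a member of }\mathcal A$$
for all $C\in\mathcal A$ and $X\in C\setminus\mathrm{Pa}(T)$. In that case, $|\mathcal A|+1$ values per variable of $\mathcal V$ suffice.

> **Illustration.** In Example 1, $\{ST\}$ is a cause and $SH$ is the only child of $ST$. The graph alone therefore forces $\{SH\}$ to be a cause.

**Corollary 2 (Causes on a fixed graph).** If $G$ has $\beta$ boundaries, the maximum number of causes of an SCM on $G$ lies between $\beta/n$ and $\beta$.

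### 4.2 Growth Rates

#### 4.2.1 Intuition

Every member of a cause must have a child that carries its effect onward. A cause of size about $n/2$ therefore comes with $\Omega(n/k)$ carried variables. The four rates reflect how much freedom these variables take away.

In a Boolean model without witnesses, a carried variable is forced by its parents, and one bit of freedom is lost. With three values, a variable can distinguish being intervened on from carrying a message. Messages can then be spread over the remaining variables by an error-correcting code, and almost nothing is lost.

Boolean models with witnesses lie in between. A world and its cost differ in size by $\Omega(n/k)$, so they cannot both be balanced. This gives a saving of order $1/k^2$. To show that no more is lost, we use blocks in which the $r$-th one is carried, wherever it occurs. Witnesses can move the carried variable within a block, but cannot create a second one.

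> **Illustration.** Let each mechanism in a block output $1$ when exactly one earlier variable of the block equals $1$. For the content $010011$, positions 3 and 4 are witnesses, position 5 is carried, and positions 2 and 6 belong to the cost.

Several contents of a block have the same cost. We recover this lost information by letting the content determine which variables are carried in later blocks.

#### 4.2.2 Guarantees

**Theorem 3 (Growth rates).** As $k\to\infty$:

- **(a)** $\delta_\circ(k)=(1+o(1))/k$.
- **(b)** $\delta_2(k)=\Theta(1/k^2)$. Moreover, $\delta_2(k)\ge\dfrac{\log_2e}{2(2k+1)^2}$ for every $k\ge2$.
- **(c)** $\delta_d(k)=2^{-\Theta(k)}$, uniformly in $d\ge3$.
- **(d)** $\delta_\infty(k)=(1+o(1))\dfrac{\log_2e}{k2^k}$.

In particular, for large $k$, only an exponentially small fraction of the causes of an extremal Boolean model are witness-free.

### 4.3 Listing the Causes

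Following Reyd et al., call a family $\mathcal F$ *sound* if all its members satisfy AC2, and *complete* if it contains every cause. The minimal members of such a family are exactly the causes. Below, $O^*$ hides factors polynomial in $n$ for fixed $k$.

**Theorem 4 (Listing).** There are absolute constants $a,a'>0$ such that, given the mechanisms of a Boolean SCM of in-degree $k\geq2$, one can deterministically compute:

1. a sound and complete family in time $O^*(2^{n-an/k^2})$;
2. the exact family of causes in time $O^*(2^{n-a'n/(k^4\log^2k)})$.

By Theorem 3(b), the first bound is optimal up to the value of $a$.

## 5 Discussion

### 5.1 Limitations

Our bounds concern the worst case. The Boolean and ternary constructions require large $k$, and we have not optimized their constants. For fixed $d\ge3$, we only place the constant in the exponent of Theorem 3(c) between $1/16$ and $1$.

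The listing algorithm uses exponential space and reads the mechanisms, whereas ISI needs only the graph and an oracle. Its final minimality filter is not known to be optimal.

### 5.2 Future Work

Three questions remain open: the exact growth rates for small $k$, an analogue of Theorem 1 for Boolean domains, and whether the exact family of causes can be computed with a saving of order $1/k^2$.

## 6 Conclusion

The causal graph constrains actual causes through a single exchange rule. For Boolean variables, in-degree $k$ lowers the exponent of the number of causes by $\Theta(n/k^2)$, and a listing algorithm can achieve a saving of that order. With one more value per variable, the saving becomes exponentially small in $k$. Moving from Boolean to non-Boolean models therefore changes the size of the identification problem's answer, even at the same in-degree.

## Appendix A. Proofs of Theorems

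We first prove three elementary lemmas. We then prove Theorem 1, the four parts of Theorem 3, and Theorem 4.

### A.1 Setting and Notation

Logarithms are in base 2, and $[m]=\{1,\dots,m\}$. We write $H$ for Shannon entropy and for the binary entropy function. A Boolean world is identified with its set of ones. A *source* is a variable with no parents, so its mechanism is $0$.

We use the bound $\sum_{i\le\alpha n}\binom ni\le2^{H(\alpha)n}$ for $\alpha\le1/2$. We also use Hoeffding's inequality: a sum of $m$ fair bits exceeds its mean by at least $r$ with probability at most $e^{-2r^2/m}$, and likewise for falling below it.

### A.2 Three Lemmas

**Lemma 5 (World lemma).** If $v$ is canceling, every $C$ with $\mathrm{cost}(v)\subseteq C\subseteq\mathrm{cost}(v)\cup L(v)$ satisfies AC2. The causes are the minimal costs of canceling worlds.

*Proof.* Force $C$ to its values in $v$ and hold the zeros of $v$ at $0$. All remaining variables lie in $L(v)$, so induction in topological order shows that the resulting world is $v$. Conversely, an intervention establishing AC2 for $C$ produces a canceling world whose cost is contained in $C$. The costs of canceling worlds and the sets satisfying AC2 therefore have the same minimal members. ∎

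We will use the following *weight criterion*. Give the variables positive weights, and write $w(S)$ for the total weight of $S$. If every canceling world has a cost of weight at least $\theta$, then every set of weight $\theta$ that satisfies AC2 is a cause.

**Lemma 6 (Carrier lemma).** If $v$ is canceling and $C=\mathrm{cost}(v)$ is a cause, then $C\subseteq\mathrm{Pa}(L(v)\cup\{T\})$. In particular, $|C|\le k(|L(v)|+1)$.

*Proof.* Suppose that $X\in C$ has no child in $L(v)\cup\{T\}$. Resetting $v_X$ to $0$ gives a canceling world in which all of $L(v)$ is still carried. Its cost lies in $C\setminus\{X\}$, contradicting minimality. ∎

**Lemma 7 (Amplification).** The limits defining the savings exist. If $N_*(n,k)\ge2^{n-\ell}$ for some $n$, then $\delta_*(k)\le(\ell+2)/n$.

*Proof.* Place two models side by side, treat their targets $T_1,T_2$ as ordinary variables, and let $T=T_1\wedge T_2$. If $C_1,C_2$ are causes of the two models, then $C_1\cup C_2$ satisfies AC2 with the union of their witnesses.

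A canceling world with cost inside $C_1\cup C_2$ carries both $T_1$ and $T_2$. Its two restrictions are thus canceling, so its cost is all of $C_1\cup C_2$. Hence
$$N_*(n_1+n_2+2,k)\ge N_*(n_1,k)\,N_*(n_2,k).$$
By Fekete's lemma, $\log N_*(n,k)/(n+2)$ converges to its supremum. Both claims follow. ∎

### A.3 The Exchange Rule

*Proof of Theorem 1.* **Necessity.** Let $C=\mathrm{cost}(v)$ be a cause, with $v$ canceling, and let $X\in C\setminus\mathrm{Pa}(T)$. Resetting $v_X$ to $0$ gives a canceling world whose cost lies in $(C\setminus\{X\})\cup\mathrm{Ch}(X)$. By Lemma 5, this set contains a cause.

**Separation.** Assume the exchange rule. Say that $S\subseteq\mathcal V$ *separates* $C$ if it meets every directed path from $C$ to $T$, starting vertex included. We claim that if $S$ separates some $C\in\mathcal A$, then $S$ contains a member of $\mathcal A$.

If $C\not\subseteq S$, let $X$ be the topologically first element of $C\setminus S$. Then $X\notin\mathrm{Pa}(T)$, and $S$ separates $\mathrm{Ch}(X)$. The rule gives a member $C'\subseteq(C\setminus\{X\})\cup\mathrm{Ch}(X)$. It is separated by $S$, and all elements of $C'\setminus S$ come after $X$. Repeating this step proves the claim.

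**Construction.** Write $\mathcal A=\{C_1,\dots,C_m\}$, and let $U_i$ consist of $C_i$ and its descendants. By the claim, the empty set does not separate $C_i$, so $T\in U_i$.

Give the variables of $\mathcal V$ the domain $\{0,\dots,m\}$. Say that $i$ is *enabled* at $Y$ if $Y\in U_i\setminus C_i$ and all parents of $Y$ in $U_i$ have value $i$. Such a $Y$ always has at least one parent in $U_i$. For $Y\in\mathcal V$, let $F_Y$ be the least enabled index, or $0$ if there is none. Let $F_T=1$ exactly when some index is enabled at $T$. All mechanisms vanish at the zero world.

Under the intervention $C_i\leftarrow i$, induction shows that the variables of $U_i\setminus\{T\}$ take value $i$ and the rest of $\mathcal V$ stays at $0$. Hence $C_i$ satisfies AC2.

Conversely, let $v$ be canceling, with $i$ enabled at $T$. Suppose that a path from $C_i$ to $T$ avoids $\mathrm{cost}(v)$. If $i$ is enabled at a vertex of the path, the preceding vertex has value $i$ and is carried, so $i$ is enabled there too. This eventually enables $i$ in $C_i$, which is impossible. Thus $\mathrm{cost}(v)$ separates $C_i$ and contains a member of $\mathcal A$. Since $\mathcal A$ is an antichain, it is the family of causes. ∎

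*Proof of Corollary 2.* If a cause $C$ is not a boundary, some $C\setminus\{X\}$ separates $C$. This set then contains a cause, contradicting minimality.

For the lower bound, let $f(S)$ be the number of variables of $\mathcal V$ that $S$ separates. For $f(\emptyset)<\theta\le n$, let $\mathcal A_\theta$ consist of the minimal sets with $f\ge\theta$. Replacing $X\notin\mathrm{Pa}(T)$ by its children does not decrease $f$, so $\mathcal A_\theta$ obeys the exchange rule. Removing any member of a boundary $C$ decreases $f$, so $C\in\mathcal A_{f(C)}$. Some $\mathcal A_\theta$ therefore has at least $\beta/n$ members, and Theorem 1 realizes it. ∎

### A.4 Witness-Free Boolean Causes: Theorem 3(a)

**Counting.** Let $C$ be a witness-free cause, and let $v$ be the world produced by $C\leftarrow1$. Then $\mathrm{cost}(v)=C$, and $F_X(v)=1$ exactly when $X\in L(v)$.

Generate a random world in topological order, setting $X=1$ when its mechanism outputs $1$ and tossing a fair coin otherwise. This produces $v$ with probability $2^{|L(v)|-n}$. Hence at most $2^{(1-\alpha)n}$ witness-free causes have $|L(v)|\ge\alpha n$.

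By Lemma 6, at most $2^{H(\alpha)n}2^{k(\alpha n+1)}$ have $|L(v)|<\alpha n$. Take $\alpha=1/(k+2\log k)$. Since $H(\alpha)\le\alpha\log(e/\alpha)$, we have $H(\alpha)+k\alpha\le1-\alpha$ for large $k$. Thus $\delta_\circ(k)\ge1/(k+2\log k)$.

**Construction.** Let $J$ be the set of integers within $k^{2/3}$ of $k/2$, and let $q=\lfloor k/|J|\rfloor=\Theta(k^{1/3})$. For large $k$, $J\subseteq[k]$.

Take $q$ groups. Each has $k$ sources of weight $1$ and, for each $j\in J$, a variable $Y_j$ of weight $j$. The mechanism of $Y_j$ outputs $1$ when exactly $j$ sources of its group equal $1$. The target reads the at most $k$ variables $Y_j$, and it is canceled when those equal to $1$ have total weight at least $\theta$.

In each group at most one $Y_j$ is carried, and its weight equals that of the group's sources in the cost. Every canceling world therefore has a cost of weight at least $\theta$.

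Call $C$ *good* if, in every group, the number $j$ of sources in $C$ lies in $J$ and $Y_j\notin C$. By Hoeffding's inequality, there are $2^{n-(1+o(1))q}$ good sets. Under $C\leftarrow1$, the target reads a total weight of exactly $w(C)\in[2k^2]$. Choose $\theta$ to be the most frequent such weight. By the weight criterion, there are at least $2^{n-(1+o(1))q}/(2k^2)$ witness-free causes. Since $n\ge qk$, Lemma 7 gives $\delta_\circ(k)\le(1+o(1))/k$. ∎

### A.5 All Boolean Causes: Theorem 3(b)

**Counting.** Let $C=\mathrm{cost}(v)$ be a cause, with $v$ canceling. Lemma 6 and $|v|=|C|+|L(v)|$ give $|C|\le\frac k{k+1}|v|+1$. Hence either $|v|>\frac{k+1}{2k+1}n$ or $|C|\le\frac k{2k+1}n+1$.

Counting worlds in the first case and sets in the second bounds the number of causes by $(n+2)2^{H(k/(2k+1))n}$. Since $1-H(\frac12-\eta)\ge2\eta^2\log e$, we obtain $\delta_2(k)\ge\log e/(2(2k+1)^2)$.

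For the matching construction, assume that $k$ is large. All implied constants are absolute.

**Step 1: variables.** Put
$$R=\lfloor\sqrt k/2\rfloor,\qquad D=\lceil2\log k\rceil,\qquad B_h=3h,\qquad s_h=\lfloor R/(36h)\rfloor.$$
Then $s_h\ge R/(72h)\ge k^{1/3}$ for $1\le h\le D$.

The variables are grouped into *cells*, which form a complete binary tree. Level $h\in\{0,\dots,D\}$ has $2^{D-h}$ cells, ordered from left to right. A cell of level $0$ consists of $R^2$ sources of weight $1$. A cell of level $h\ge1$ contains, for each $0\le j<B_h$, the *blocks*
$$P_{j,1},\dots,P_{j,R},\qquad Q_{j,1},\dots,Q_{j,2R}.$$
Each block is an ordered list of $4s_h$ variables. The variables of $P_{j,i}$ and $Q_{j,i}$ have weight $iR^j$. Such a cell has $12RB_hs_h\le R^2$ variables.

In a given world, the *load* of a cell is the total weight of its ones. At level $h$ it is at most $2R^{3h+2}$. The *input* $M$ of a cell of level $h\ge1$ is the sum of the loads of the two cells below it. Since $M\le4R^{3h-1}<R^{B_h}$, we can write $M=\sum_{j<B_h}x_jR^j$ with $0\le x_j<R$.

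**Step 2: mechanisms.** A *key* of level $h$ is a tuple
$$\kappa=(\mu_j,\sigma_j,\tau_j)_{j<B_h}\in([R]\times[s_h]^2)^{B_h}.$$
The $t$-th cell of the level uses the key $\rho_t(y_{t-1})$, where $y_{t-1}$ is the content of the cell to its left and $y_0$ is a dummy constant. The functions $\rho_t$ are chosen in Step 4.

If $M=0$, all mechanisms of the cell output $0$. Otherwise, for each $j$, the key *marks* two blocks:
$$P_{j,\mu_j}\text{ with rank }\sigma_j,\qquad Q_{j,\,x_j+R+1-\mu_j}\text{ with rank }\tau_j.$$
In a block marked with rank $r$, the mechanism of a variable outputs $1$ if and only if exactly $r-1$ earlier variables of the block equal $1$. In unmarked blocks, all mechanisms output $0$. The target is canceled when the root has load at least $\theta$, where $\theta\geq1$ is chosen in Step 4.

The model is acyclic and its mechanisms vanish at the zero world. Each variable reads at most four cells, so the in-degree is at most $4R^2\le k$.

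**Step 3: minimality.** In any world, the only variable that can be carried in a block marked with rank $r$ is its $r$-th one. Whatever the key, the carried variables of a cell therefore weigh at most
$$\sum_j(x_j+R+1)R^j=M+\gamma_h,\qquad\text{where }\gamma_h=(R+1)\sum_{j<B_h}R^j.$$
So the load of a cell is at most $M+\gamma_h$ plus the weight of the cost inside that cell. At level $0$, the load equals the weight of the cost. Let $\Gamma$ be the sum of $\gamma_h$ over all cells of positive level. Summing over the tree gives
$$\text{load of the root}\le w(\mathrm{cost}(v))+\Gamma.\tag{1}$$

Call an assignment *good* if every cell of level $0$ is non-zero and every block of level $h$ has at least $s_h$ ones. For good worlds, (1) is an equality. By the weight criterion, **the cost of every good world with root load $\theta$ is a cause**.

**Step 4: counting distinct costs.** Let $n_h$ be the number of variables at level $h$.

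**Lemma 8 (Few collisions).** Fix a good assignment to the levels below $h\ge1$. Choose the functions $\rho_t$ of level $h$ independently and uniformly at random. The expected number of distinct restrictions of the cost to level $h$, over the good assignments to that level, is at least
$$2^{\,n_h-O(2^{D-h}h^2/k+h\log k)}.$$

*Proof.* Write $B=B_h$, $s=s_h$ and $N=2^{D-h}$. Let $K=(Rs^2)^B$ be the number of keys, $g$ the size of a cell, and $\mathcal G\subseteq\{0,1\}^g$ the set of good contents. A uniformly random block has fewer than $s$ ones with probability at most $e^{-s/2}$. Hence $|\mathcal G|\ge(1-1/k)2^g$.

*One cell.* The input of the cell is fixed and positive. For $y\in\mathcal G$, the cost inside the cell is the string $e_\kappa(y)$ obtained by erasing the $2B$ ones designated by the key $\kappa$. For independent uniform keys $\kappa,\kappa'$, with sums ranging over $\mathcal G$, we claim that
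$$\sum_{y,y'}\Pr[e_\kappa(y)=e_\kappa(y')]\le9^B2^g,\tag{2}$$
$$\sum_{y,y'}\Pr[e_\kappa(y)=e_{\kappa'}(y')]\le\Lambda2^g,\qquad\text{where }\Lambda=\Big(1+\frac8{Rs}\Big)^B,\tag{3}$$
$$\sum_{y}\Pr[e_\kappa(y)=e_{\kappa'}(y)]\le2^g/K.\tag{4}$$
Bound (4) holds because $y$ and the erased positions determine the key.

For (2) and (3), let $A_\kappa(z)$ be the number of preimages of $z$ under $e_\kappa$, and let $z$ be uniform in $\{0,1\}^g$. The two left-hand sides equal $2^g\,\mathbb E_z\mathbb E_\kappa A_\kappa(z)^2$ and $2^g\,\mathbb E_z(\mathbb E_\kappa A_\kappa(z))^2$, respectively.

Extend every block of $z$ by infinitely many independent fair bits. Let $G(P,r)$ be the number of zeros of the extended block $P$ that are preceded by exactly $r-1$ ones. These variables are independent and geometric, with mean $1$ and second moment $3$. A preimage of $z$ is obtained by turning one such zero into a one in each marked block. Hence
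$$A_\kappa(z)\le\prod_{j<B}G(P_{j,\mu_j},\sigma_j)\,G(Q_{j,\,x_j+R+1-\mu_j},\tau_j).$$
The product has second moment $9^B$, which proves (2).

Put $\bar G(P)=\frac1s\sum_{r\in[s]}G(P,r)$, which has mean $1$ and second moment $1+2/s$. Averaging over keys gives
$$\mathbb E_\kappa A_\kappa(z)\le\prod_{j<B}\ \frac1R\sum_{\mu\in[R]}\bar G(P_{j,\mu})\,\bar G(Q_{j,\,x_j+R+1-\mu}).$$
All blocks in this expression are distinct. The summands are thus independent, with mean $1$ and variance $(1+2/s)^2-1\le8/s$. This proves (3).

*The whole level.* Let $Z$ count the ordered pairs $(y_t)_t,(y'_t)_t\in\mathcal G^N$ that have the same cost. For a fixed pair, the events of agreement in different cells are independent, since they involve different functions $\rho_t$. In cell $t$, the two keys are equal and uniform if $y_{t-1}=y'_{t-1}$. Otherwise they are independent and uniform.

Group the pairs by the set of indices $t$ with $y_t=y'_t$. Within each group, the sum of the probabilities factors over cells. Bounds (2)–(4) give
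$$\mathbb EZ\le2^{gN}\,(1,0)\,\mathbf A^N\binom11,\qquad \mathbf A=\begin{pmatrix}1&9^B\\1/K&\Lambda\end{pmatrix}.$$
The row of $\mathbf A$ records whether the previous contents are equal or different, and the column records the same for the current contents.

Let $u=(\sqrt{9^BK},1)^{\mathsf T}$ and $\varepsilon=\sqrt{9^B/K}$. Coordinatewise, $u\ge(1,1)^{\mathsf T}$ and $\mathbf Au\le(\Lambda+\varepsilon)u$. Therefore
$$\mathbb EZ\le2^{gN}\sqrt{9^BK}\,(\Lambda+\varepsilon)^N.$$
Since $B\ge2$ and $Rs^2\geq9$, we have $\varepsilon\le9/(Rs)$. It follows that
$$\ln(\Lambda+\varepsilon)\le\frac{8B+9}{Rs}=O(h^2/k),\qquad \log\sqrt{9^BK}=O(h\log k).$$
By Cauchy–Schwarz, the number of distinct costs is at least $|\mathcal G|^{2N}/Z$. By Jensen's inequality, its expectation is at least $|\mathcal G|^{2N}/\mathbb EZ$. As $gN=n_h$, the lemma follows. ∎

We now choose the functions $\rho_t$ level by level. For each cost already obtained on the levels below $h$, fix one good assignment that produces it. By Lemma 8 and linearity of expectation, a single choice of the functions of level $h$ multiplies the number of costs by at least the factor in the lemma.

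Level $0$ provides $(2^{R^2}-1)^{2^D}$ costs. Since $\sum_hh^22^{-h}$ converges, the good worlds have at least $2^{n-O(2^D/k+D^2\log k)}$ distinct costs.

The cost of a good world determines its root load, which is positive and takes at most $2R^{3D+2}$ values. Let $\theta$ be the load shared by the most costs. Because $2^D\ge k^2$, Step 3 yields $2^{n-O(2^D/k)}$ causes. Finally, $n\ge2^DR^2=\Omega(2^Dk)$, so Lemma 7 gives $\delta_2(k)=O(1/k^2)$. ∎

### A.6 Non-Boolean Domains: Theorem 3(c) and (d)

**Counting for arbitrary domains.** Let $x$ be the indicator vector of a cause $C$ drawn uniformly from the family $\mathcal C$ of all causes. Order $\mathcal V$ so that children precede parents, and put
$$\Delta_X=1-H(x_X\mid\text{earlier coordinates})\ge0.$$
Then $\Delta:=\sum_X\Delta_X=n-\log|\mathcal C|$.

Take $X\notin\mathrm{Pa}(T)$. Let $m_X=|\mathrm{Ch}(X)|$ and $p_X=\Pr[\mathrm{Ch}(X)\subseteq C]$. By Lemma 6, $\mathrm{Ch}(X)\subseteq C$ forces $X\notin C$, so $\Delta_X\ge p_X$. The chain rule gives
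$$\sum_{Y\in\mathrm{Ch}(X)}\Delta_Y\ge m_X-H(x_{\mathrm{Ch}(X)}).$$
For $t>0$, Jensen's inequality gives $H(x_{\mathrm{Ch}(X)})-tp_X\le\log(2^{m_X}-1+2^{-t})$. Combining these three bounds,
$$t\Delta_X+\sum_{Y\in\mathrm{Ch}(X)}\Delta_Y\ \ge\ -\log\big(1-(1-2^{-t})2^{-m_X}\big)\ \ge\ (1-2^{-t})2^{-m_X}\log e.$$

Sum over the $n'\ge n-k$ variables outside $\mathrm{Pa}(T)$. The left side is at most $(k+t)\Delta$. Since $\sum m_X\le kn$, convexity gives $\sum2^{-m_X}\ge n'2^{-kn/n'}$. Taking $t=\log k$ and letting $n\to\infty$ yields
$$\delta_\infty(k)\ge\frac{(1-1/k)\log e}{(k+\log k)\,2^k}.$$

**Construction for arbitrary domains.** Take $\ell$ layers of $k$ variables, with all edges from each layer to the next and from the last layer to $T$. Every non-empty set that contains no full layer is a boundary. Corollary 2 gives a model with at least $((2^k-1)^\ell-1)/(\ell k)$ causes. Letting $\ell\to\infty$ yields $\delta_\infty(k)\le-\frac1k\log(1-2^{-k})$. This proves (d).

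**Construction with three values.** Use the same graph with $\ell=\lfloor2^{k/16}/k\rfloor$ and $n=\ell k$. Identify each layer with $[k]$.

Let $E_0=\emptyset$, and draw $E_1,\dots,E_n\subseteq[k]$ independently and uniformly. Call $S\subseteq[k]$ *safe* if $E_i\not\subseteq E_j\cup S$ for all $0\le j<i\le n$. For uniform $S$, each such inclusion has probability at most $(7/8)^k$. We can therefore fix the sets $E_i$ so that the fraction of unsafe sets is at most $n^2(7/8)^k$.

Since $2^{3/16}\cdot7/8<1$, for large $k$ at least half of all $C\subseteq\mathcal V$ are safe in every layer. At least $2^{n-1}/(n+1)$ of these have a common size $\theta\ge1$. The existence of a safe set also shows that $E_i\neq\emptyset$ for $i\ge1$.

Define the *reading* of a layer content $y\in\{0,1,2\}^k$ by
$$r(y)=|\{p:y_p=2\}|+\max\{i: y_p\neq0\text{ for all }p\in E_i\}.$$
Then $r(0)=0$. The first layer consists of sources. If layer $t$ has content $y_t$, the mechanisms of layer $t+1$ output the indicator vector of $E_{\min(n,r(y_t))}$. The target is canceled when $r(y_\ell)\ge\theta$.

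Let $C$ have size $\theta$ and be safe in every layer, and let $v$ be any world with $\mathrm{cost}(v)\subseteq C$. We claim that $r(y_t)$ is at most the number of elements of $\mathrm{cost}(v)$ in the first $t$ layers. Argue by induction, and let $j\le n$ be the previous reading, with $j=0$ when $t=1$. The non-zero variables of layer $t$ lie in $E_j$ or in $C$. By safety, the maximum in $r(y_t)$ is at most $j$. Every variable equal to $2$ belongs to the cost, which proves the claim.

Hence no canceling world has a cost strictly inside $C$. Under $C\leftarrow2$, the same induction holds with equality, so the target is canceled. Thus $C$ is a cause.

Lemma 7 gives $\delta_3(k)\le(\log(n+1)+3)/n=O(k2^{-k/16})$. Since $\delta_\infty\le\delta_d\le\delta_3$ for $d\ge3$, this proves (c). ∎

### A.7 The Listing Algorithm: Theorem 4

Fix a topological order. We may assume that $n$ is large in terms of $k$. Put $\lambda=\lfloor n/(8k)\rfloor$. Call a set *light* if its size is at most $(n-\lambda)/2$, and *heavy* if its size exceeds $(n+\lambda)/2$. There are at most $2^{n+1}e^{-\lambda^2/(2n)}$ such sets.

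For each suffix $S$ of the order, define
$$P_S(z)=\sum_{A\subseteq S,\ |A|=\lambda}\ \prod_{Y\in A\cup\{T\}}F_Y(z\cup A).$$
The algorithm builds $\mathcal F$ in two passes:

1. For every light or heavy canceling world $v$, output $\mathrm{cost}(v)$.
2. For every suffix $S$ and every light $z$ with $P_S(z)>0$, output $(\mathrm{cost}(z)\setminus S)\cup(z\cap S)$.

**Soundness.** The first pass is sound by Lemma 5. In the second, a non-zero term gives a canceling world $v=z\cup A$ with $A\subseteq L(v)$. The costs of $v$ and $z$ agree outside $S$, because $S$ is a suffix. The output therefore contains $\mathrm{cost}(v)$ and is contained in $v$, so Lemma 5 applies.

**Completeness.** Let $C=\mathrm{cost}(v)$ be a cause, with $v$ canceling and neither light nor heavy. If $|L(v)|<\lambda$, Lemma 6 gives $|v|\le(k+1)\lambda\le n/4$, and $v$ would be light. Hence some suffix $S$ contains exactly $\lambda$ elements of $L(v)$. Put $A=L(v)\cap S$ and $z=v\setminus A$. Then $z$ is light, $P_S(z)>0$, and the second pass outputs $C$.

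**Running time.** Each $P_S$ has at most $2^{H(1/16)n}\le2^{0.34n}$ terms. Each term depends on at most $k(\lambda+1)\le n/8+k$ bits of $z$. We can therefore expand $P_S$ as a multilinear polynomial in time $O^*(2^{n/2})$.

Its value at $z$ is the sum of the coefficients indexed by subsets of $z$. The light sets are closed under taking subsets, so these sums can be computed for all light $z$ together, one coordinate at a time, without visiting any other set. The total time is $O^*(2^{n-an/k^2})$. This proves the first claim.

**Minimality filter.** Let $r=\lfloor\eta n\rfloor$, where $\eta=a_0/(k^2\log k)$. Choose the absolute constant $a_0$ small enough that $2\eta\le1/2$ and $H(2\eta)\le a/(2k^2)$.

Call a set $Z$ *unbalanced on $I$* if $|Z\cap I|$ differs from $|I|/2$ by at least $r$. Let $\mathcal Z$ consist of the sets within Hamming distance $2r$ of a member of $\mathcal F$, together with the sets unbalanced on some prefix or suffix. It can be listed in time
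$$O^*\big(|\mathcal F|\,2^{H(2\eta)n}+2^ne^{-2\eta^2n}\big)=O^*\big(2^{n-a'n/(k^4\log^2k)}\big).$$

We claim that any two members $A\subsetneq C$ of $\mathcal F$ are joined within $\mathcal Z$ by a chain that adds one element at a time. If $|C\setminus A|\le4r$, any chain works. Otherwise, split $\mathcal V$ into a prefix $I_1$ and a suffix $I_2$, each containing at least $2r$ elements of $C\setminus A$.

Adding at most $2r$ of these elements in $I_1$ turns $A$ into a set $A'$ unbalanced on $I_1$. Removing at most $2r$ of them in $I_2$ turns $C$ into a set $C'\supseteq A'$ unbalanced on $I_2$. Pass from $A'$ to $C'$ by adding the missing elements of $I_2$ first and those of $I_1$ afterward. Every intermediate set is unbalanced on $I_1$ or on $I_2$, which proves the claim.

Finally, scan $\mathcal Z$ by increasing size. Mark $Z$ if $Z\in\mathcal F$ or some $Z\setminus\{X\}$, with $X\in Z$, is marked. Every marked set contains a member of $\mathcal F$. By the claim, $C\in\mathcal F$ is minimal exactly when no $C\setminus\{X\}$, with $X\in C$, is marked. This extracts the causes within the stated time. ∎
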